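# Duality and Complexity Theorems of Linear Set Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Set optimization problems given by bounded systems of linear inequalities with auxiliary variables are studied under Kuroiwa's lower set relation. Finding a single minimal solution is shown to be NP-hard, already for one decision variable and two criteria. Unless NP = coNP, no duality theorem can certify even one solution of each problem in polynomial time. For a fixed number $d\ge2$ of criteria and values in the unit ball, a finite embedding theorem gives a dual problem, and an algorithm which finds an $\varepsilon$-minimal solution in time $\varepsilon^{-(d-1)/2}$ times a polynomial. This exponent is optimal under the Strong Exponential Time Hypothesis.

## 1 Introduction

In set optimization, decisions are compared through their whole sets of outcomes. Kuroiwa [11] embedded the compact convex sets in an ordered normed space $\mathcal V$, and used this embedding to state duality and saddle point theorems. The basic case is the counterpart of linear programming:

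$$\text{(LSP)}\qquad \text{Minimize}\quad F(x)=\{Hu\mid Dx+Eu\ge b\}\qquad\text{subject to}\quad F(x)\neq\emptyset .$$

Here $x$ is decided first, and $F(x)\subset\mathbb R^d$ consists of the outcomes left available to a second decision $u$; see [6]. Algorithms and existence results for this class, also called polyhedral convex set optimization, are given in [12, 13].

For a linear vector problem, one linear program yields an efficient solution, and its dual yields a short proof of efficiency. Since (LSP) is a convex vector problem in $\mathcal V$, one may hope for the same. We show that this hope fails under standard complexity assumptions, and we determine how the cost depends on the accuracy. The results are as follows.

1. Finding any one minimal solution of a bounded problem (LSP) is equivalent to SAT under polynomial Turing reductions. Hardness holds for $x\in[0,1]$ and $d=2$.
2. Unless NP = coNP, there is no system of polynomial-time certificates which covers at least one minimal solution of each problem.
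3. For fixed $d\ge2$ and values in the unit ball, a solution which is minimal up to $\varepsilon$ in the norm of $\mathcal V$ can be found in time $\varepsilon^{-(d-1)/2}$ times a polynomial in the input size and $\log(1/\varepsilon)$. Under the Strong Exponential Time Hypothesis (SETH), no smaller exponent is possible.
4. For the upper set relation, finding a minimal solution is $\Sigma_2^p$-hard under Turing reductions, again for $d=2$.

The hardness results use the auxiliary variables $u$.

Reductions of set optimization to vector optimization were studied in [3, 9]. The closest hardness results known to us concern containment of polytopes of unbounded dimension [4] and minimization of a nonconvex function over a planar image of a polytope [14]. They do not address the search for an arbitrary solution of a convex set optimization problem. We borrow three ideas: Dudley's approximation of convex bodies by nearest points [2], the folding maps of Ben-Tal–Nemirovski and Yarotsky [17, 20], and Selman's selection argument [16].

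Section 2 fixes the definitions. Section 3 contains the embedding theorem, the duality theorem and the algorithm. Section 4 proves the lower bounds. Section 5 completes the classification of exact solutions and treats the upper relation.

## 2 Linear Set Optimization

Let $Z=\mathbb R^d$, $d\ge2$, with Euclidean unit ball $U$. Let $L\subset Z$ be a solid, pointed cone given by finitely many rational generators, and let $L^+$ be its dual cone. Write $C(Z)$ for the family of nonempty compact convex subsets of $Z$. For $A,B\in C(Z)$, put

$$A\le^l B\iff B\subset A+L,\qquad A\le^u B\iff A\subset B-L,\qquad \sigma(A,w)=\min_{a\in A}\langle w,a\rangle .$$

By separation, $A\le^lB$ if and only if $\sigma(A,w)\le\sigma(B,w)$ for all $w\in L^+$. The distance between $A$ and $B$ in Kuroiwa's space $\mathcal V$ is

$$\begin{aligned}\rho(A,B)&=\inf\{\lambda\ge0\mid A+\lambda U\le^lB,\ B+\lambda U\le^lA\}\\&=\max_{w\in L^+\cap U}|\sigma(A,w)-\sigma(B,w)|.\end{aligned}\tag{2.1}$$

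In (LSP), the data are rational, and $P=\{(x,u)\mid Dx+Eu\ge b\}$ is always assumed nonempty and bounded. The feasible set is the polytope $S=\{x\mid F(x)\ne\emptyset\}$. The *size* of a rational object is its binary length, and $s$ denotes the size of $(D,E,H,b,L)$. The problem is *normalized* if $F(x)\subset U$ for all $x\in S$.

**Definition 2.1** Let $\varepsilon\ge0$. A vector $x_0\in S$ is an *$\varepsilon$-minimal solution* if

$$x\in S,\quad F(x)\le^lF(x_0)\quad\Longrightarrow\quad \rho(F(x),F(x_0))\le\varepsilon .$$

For $\varepsilon=0$ it is a *minimal solution*.

Minimal solutions are those of [11]. The approximate notion is Tanaka's notion for vector optimization [19], applied in $\mathcal V$. In statements about running time, a positive $\varepsilon$ is the reciprocal of an integer.

We use the following standard results.

**(T1)** Rational linear programs and convex quadratic programs can be solved exactly in polynomial time [10].

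**(T2)** Let a convex body be given by a membership oracle, an inscribed ball and a circumscribed ball. A point of the body which minimizes a linear function up to an error $\eta$ can be found in oracle-polynomial time in the size of these data and $\log(1/\eta)$ [5, Section 4.3]. (The almost feasible point obtained there becomes feasible after a small move toward the center of the inscribed ball.)

**(T3)** Let a nonempty polytope be given by a separation oracle, and be defined by inequalities each of size at most a known bound. A point of it can be found in oracle-polynomial time in the dimension and this bound [5, Theorem 6.4.1].

**(T4)** The size needed for each defining inequality of a rational polyhedron and the size needed for each generating point or direction are polynomially related [15, Theorem 10.2]. In particular, a linear image of an explicitly given polyhedron is defined by inequalities each of polynomial size.

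A *formula* is a Boolean formula in conjunctive normal form with at least one clause. SETH [8] implies that, for no $\kappa<1$, satisfiability of formulas with $\nu$ variables is decidable in time $2^{\kappa\nu}$ times a polynomial in their length. Its nondeterministic version, NSETH [1], implies the same for nondeterministic recognition of unsatisfiable formulas.

## 3 Embedding Theorem and Duality Theorem

First we replace $\mathcal V$ by a finite-dimensional space. For $0<\varepsilon\le1$, let $M=\lceil\sqrt{d/\varepsilon}\,\rceil$. Let $\Gamma$ be the set of points of $M^{-1}\mathbb Z^d$ on the boundary of $[-2,2]^d$. Then

$$|\Gamma|\le2d(4M+1)^{d-1}=O_d(\varepsilon^{-(d-1)/2}).$$

Define $\psi:C(Z)\to\mathbb R^\Gamma$ by

$$\psi_z(A)=\tfrac12\operatorname{dist}(z,A+L)^2,\qquad z\in\Gamma .$$

Each coordinate is convex under Minkowski combinations.

**Theorem 3.1** (Embedding Theorem) *Let $A,B\in C(Z)$ be subsets of $U$.*

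*(i) If $A\le^lB$, then $\psi_z(A)\le\psi_z(B)$ for all $z\in\Gamma$.*

*(ii) If $\psi_z(B)\le\psi_z(A)+\varepsilon/4$ for all $z\in\Gamma$, then $B+\varepsilon U\le^lA$.*

*Proof.* Part (i) follows from $B+L\subset A+L$.

For (ii), let $a\in A$ have distance $r>0$ from $B+L$. Let $v$ be the unit vector pointing to $a$ from its nearest point in $B+L$. Then

$$\langle v,b'\rangle\le\langle v,a\rangle-r\qquad\text{for all } b'\in B+L.$$

The ray $a+tv$ meets the boundary of $[-2,2]^d$ at some $t\ge1$. There is $z\in\Gamma$ at distance $\delta$ from this point, where $\delta^2\le(d-1)/(4M^2)\le\varepsilon/4$. Write $z=a+t'v+v'$ with $v'\perp v$. Then $t'\ge1/2$ and $|v'|\le\delta$, so

$$\psi_z(B)\ge\tfrac12(t'+r)^2,\qquad \psi_z(A)\le\tfrac12(t'^2+\delta^2).$$

Hence $\varepsilon/4\ge r/2-\varepsilon/8$, and $r<\varepsilon$. ∎

Now consider the scalar problem

$$\text{(EP)}\qquad\text{Minimize}\quad\Psi(x)=\sum_{z\in\Gamma}\psi_z(F(x))\qquad\text{subject to}\quad x\in S.$$

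It is equivalent to the convex quadratic program

$$\text{Minimize}\quad\sum_{z\in\Gamma}\tfrac12|Hu_z+l_z-z|^2\qquad\text{subject to}\quad Dx+Eu_z\ge b,\quad l_z\in L\quad(z\in\Gamma).\tag{3.1}$$

Since $P$ is compact and convex, $\Psi$ is convex and lower semicontinuous on $S$, and its minimum is attained.

**Corollary 3.1** *For a normalized problem, every $x_0\in S$ with $\Psi(x_0)\le\min_S\Psi+\varepsilon/4$ is $\varepsilon$-minimal.*

*Proof.* Suppose $x\in S$ and $F(x)\le^lF(x_0)$. The numbers $\psi_z(F(x_0))-\psi_z(F(x))$ are nonnegative by (i), and their sum is at most $\varepsilon/4$. Apply (ii) with $A=F(x)$ and $B=F(x_0)$. ∎

The dual problem is

$$\text{(ED)}\qquad\begin{aligned}&\text{Maximize}&&\sum_{z\in\Gamma}\Big(\langle b,y_z\rangle-\langle w_z,z\rangle-\tfrac12|w_z|^2\Big)\\&\text{subject to}&&y_z\ge0,\quad w_z\in L^+,\quad E^{\mathsf T}y_z=H^{\mathsf T}w_z\quad(z\in\Gamma),\\&&&\textstyle\sum_{z\in\Gamma}D^{\mathsf T}y_z=0 .\end{aligned}$$

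**Theorem 3.2** (Duality Theorem) *For a normalized problem, (EP) and (ED) attain the same optimal value. If a feasible point of (ED) has value at least $\Psi(x_0)-\varepsilon/4$, where $x_0\in S$, then $x_0$ is $\varepsilon$-minimal.*

*Proof.* For feasible points of (3.1) and (ED),

$$\begin{aligned}\tfrac12|Hu_z+l_z-z|^2&\ge\langle w_z,Hu_z+l_z-z\rangle-\tfrac12|w_z|^2\\&\ge\langle y_z,b-Dx\rangle-\langle w_z,z\rangle-\tfrac12|w_z|^2.\end{aligned}$$

Summing over $z$ proves weak duality.

At an optimum of (3.1), put $w_z=Hu_z+l_z-z$. The constraints are polyhedral, so the Karush–Kuhn–Tucker conditions hold. They provide vectors $y_z$ such that $(y_z,w_z)_{z\in\Gamma}$ is feasible for (ED) and

$$\langle w_z,l_z\rangle=0,\qquad\langle y_z,Dx+Eu_z-b\rangle=0.$$

Both inequalities above are then equalities. The last assertion follows from weak duality and Corollary 3.1. ∎

**Theorem 3.3** *An $\varepsilon$-minimal solution of a normalized problem can be found in time $|\Gamma|\cdot\operatorname{poly}(s,\log(1/\varepsilon))$. For fixed $d$, this is*

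$$\varepsilon^{-(d-1)/2}\operatorname{poly}(s,\log(1/\varepsilon)).$$

*Proof.* We work in the space of $x$, so that the time is only linear in $|\Gamma|$. By linear programming, find affinely independent points of $S$, of polynomial size, which span its affine hull. If $S$ is a point, we are done. Otherwise, choose coordinates on the affine hull in which these points form the standard simplex.

On $S$ we have $0\le\Psi\le R:=5d|\Gamma|$. The convex body

$$\{(x,t)\mid x\in S,\ \Psi(x)\le t\le R+2\}$$

contains the product of the simplex with $[R,R+2]$. So we know an inscribed and a circumscribed ball whose data have size $\operatorname{poly}(s,\log(1/\varepsilon))$.

By (T1), membership in this body is decided by one linear program and $|\Gamma|$ separate quadratic programs of polynomial size. Adding their values to a prescribed precision gives a weak membership oracle, which is all that the algorithm in (T2) requires. Each call takes $|\Gamma|$ times a polynomial number of steps. Minimize $t$ up to $\varepsilon/4$ by (T2), and apply Corollary 3.1. ∎

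## 4 Hardness Theorem

In this section $d\ge2$ and $L$ are fixed, and $k=d-1$. We encode a formula with $kN$ variables in a polytope of $\mathbb R^d$, so that its satisfiability is visible at accuracy about $4^{-N}$.

For $t\in[-1,1]^k$, define $r^*(t)\in\mathbb R^{k\times N}$ by

$$r_{i1}=2^Nt_i,\qquad r_{i,j+1}=|r_{ij}|-2^{N-j}\quad(1\le j<N).\tag{4.1}$$

By induction, $|r^*_{ij}(t)|\le2^{N-j+1}$. Let $\mathcal R(t)$ be the relaxation

$$r_{i1}=2^Nt_i,\qquad r_{i,j+1}\ge|r_{ij}|-2^{N-j},\qquad |r_{ij}|\le2^N,$$

and put $\beta(r)=\sum_{i,j}2^{N-j}r_{ij}$.

**Lemma 4.1**

*(i) If $r\in\mathcal R(t)$, then $\beta(r)-\beta(r^*(t))\ge\|r-r^*(t)\|_\infty$.*

*(ii) Every pattern of $kN$ signs is the sign pattern of some $r^*(t)$ whose entries all have absolute value at least $1$.*

*Proof.* (i) For fixed $t$, the array $r$ is determined by its slacks in (4.1). Start from zero slacks and raise them to their values one at a time. Raising the slack of $r_{ij}$ by $e$ raises $r_{ij}$ by $e$. It changes each later entry of that row by at most $e$, and changes no other entry. Thus $r$ moves by at most $e$ in the maximum norm, while $\beta$ increases by at least

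$$\Big(2^{N-j}-\sum_{l=j+1}^N2^{N-l}\Big)e=e.$$

Sum over all slacks.

(ii) With the prescribed signs, put $r_{iN}=\pm1$ and $r_{ij}=\pm(r_{i,j+1}+2^{N-j})$. By downward induction, the bracket is positive and $1\le|r_{ij}|\le2^{N-j+1}-1$. Take $t_i=2^{-N}r_{i1}$. ∎

**Proposition 4.1** *There are a positive integer $c=c(d,L)$ and, for each $N\ge1$, a polytope $A_*$ with the following property. From a formula $\theta$ in $kN$ variables, one can construct in polynomial time a bounded system of linear inequalities, and a linear image $A_\theta$ of its solution set, such that:*

*(i) $A_*\subset A_\theta\subset U$;*

*(ii) if $\theta$ is unsatisfiable, then $A_\theta=A_*$;*

*(iii) if $\theta$ is satisfiable, then $\rho(A_\theta,A_*)\ge\varepsilon_N:=1/(cN4^N)$.*

*Proof.* Index the variables by the pairs $(i,j)$. Give the positive and the negative literal of variable $(i,j)$ the values $\max(r_{ij},0)$ and $\max(-r_{ij},0)$. For a clause $C$, let $m_C(r)$ be the sum of the values of its literals. Put

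$$m(r)=\sum_{i,j}|r_{ij}|,\qquad g_\theta(r)=m(r)-\min_Cm_C(r).$$

The function $m-m_C$ is the sum of the values of the literals outside $C$. Hence $g_\theta=\max_C(m-m_C)$ is convex. Both $g_\theta$ and $m$ are $kN$-Lipschitz in the maximum norm. Define

$$f_\theta(t)=4^{-N}\Big(\beta(r^*(t))+\frac{g_\theta(r^*(t))}{kN}\Big),$$

and define $f_*$ in the same way with $m$ in place of $g_\theta$. The entries of $r^*$ are bounded by $2^N$ and are $2^N$-Lipschitz. So $f_\theta$ and $f_*$ are bounded by $k$ in absolute value, and are $k$-Lipschitz in the maximum norm. Moreover,

$$f_*(t)-f_\theta(t)=\eta\min_Cm_C(r^*(t))\ge0,\qquad \eta=\frac1{kN4^N}.\tag{4.2}$$

Suppose $\theta$ is unsatisfiable. Given $t$, declare variable $(i,j)$ true when $r^*_{ij}(t)>0$. Some clause is false, and all its literals have value zero. Thus $f_\theta=f_*$.

If $\theta$ is satisfiable, apply Lemma 4.1(ii) to a satisfying assignment. It gives a point $t_0$ with $f_*(t_0)-f_\theta(t_0)\ge\eta$.

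Let

$$Q_\theta=\{(t,y)\mid t\in[-1,1]^k,\ f_\theta(t)\le y\le k\},$$

and define $Q_*$ from $f_*$ in the same way. Since $g_\theta/(kN)$ is $1$-Lipschitz, Lemma 4.1(i) shows that $r^*(t)$ minimizes $\beta+g_\theta/(kN)$ on $\mathcal R(t)$. Therefore $Q_\theta$ is the projection to $(t,y)$ of the system

$$\begin{gathered}t\in[-1,1]^k,\qquad r\in\mathcal R(t),\qquad y\le k,\\ \text{(value of $\ell$)}\le p_\ell\le2^N\quad\text{for every literal }\ell,\\ 4^Ny\ge\beta(r)+\frac1{kN}\sum_{\ell\notin C}p_\ell\quad\text{for every clause }C.\end{gathered}\tag{4.3}$$

This is a bounded system of linear inequalities of polynomial size.

It remains to take the cone into account. Put $L_0=\{(t,y)\mid y\ge k\|t\|_\infty\}$. By the Lipschitz bound and the triangle inequality, every $(t,y)\in Q_*+L_0$ satisfies

$$y\ge f_*(t_0)-k\|t-t_0\|_\infty\qquad\text{for all }t_0\in[-1,1]^k.\tag{4.4}$$

In the satisfiable case, the point $(t_0,f_\theta(t_0))$ therefore has distance at least $\eta/(k+1)$ from $Q_*+L_0$.

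Since $L$ is pointed, some rational linear functional is positive on $L\setminus\{0\}$. Use a large multiple of it as the last coordinate of a rational coordinate system. This gives a rational linear isomorphism $T$ with $T^{-1}L\subset L_0$. After scaling $T$, we also have $T([-1,1]^k\times[-k,k])\subset U$. The map $T$ depends only on $d$ and $L$. Take $A_\theta=TQ_\theta$ and $A_*=TQ_*$. ∎

**Theorem 4.1** (Hardness Theorem) *Fix $d\ge2$ and $L$, and consider normalized problems with $S=[0,1]$.*

*(i) Finding a minimal solution is NP-hard under polynomial Turing reductions.*

*(ii) Suppose an $\varepsilon$-minimal solution can always be found in time $\varepsilon^{-\gamma}\operatorname{poly}(s,\log(1/\varepsilon))$, where $\gamma\ge0$. Then satisfiability of formulas with $\nu$ variables is decidable in time $2^{2\gamma\nu/(d-1)}$ times a polynomial. In particular, SETH implies $\gamma\ge(d-1)/2$.*

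*Proof.* For two formulas $\theta_0,\theta_1$ in $kN$ variables, let

$$F(x)=(1-x)A_{\theta_0}+xA_{\theta_1},\qquad x\in[0,1].$$

Write $A_{\theta_i}=\{H_iu_i\mid E_iu_i\ge b_i\}$ as in Proposition 4.1. Then

$$F(x)=\{H_0u_0+H_1u_1\mid E_0u_0\ge(1-x)b_0,\ E_1u_1\ge xb_1\}.$$

This holds also at $x=0,1$, because boundedness implies that $E_iu_i\ge0$ only for $u_i=0$. So we have a normalized problem (LSP) of polynomial size.

Let $x_0$ be an $(\varepsilon_N/3)$-minimal solution. Suppose $\theta_0$ is satisfiable and $\theta_1$ is not. Then $F(x_0)\subset F(0)$, so $F(0)\le^lF(x_0)$. By (2.1),

$$\varepsilon_N/3\ge\rho(F(0),F(x_0))=x_0\,\rho(A_{\theta_0},A_*)\ge x_0\varepsilon_N .$$

Thus $x_0\le1/3$. In the opposite case, $x_0\ge2/3$. Select $\theta_0$ if $x_0<1/2$, and $\theta_1$ otherwise. If at least one of the two formulas is satisfiable, then the selected one is.

Now let $\theta$ have $\nu$ variables. Put $N=\lceil\nu/k\rceil$ and add unused variables to reach $kN$. For each variable $v$ in turn, replace the current formula $\theta'$ by the one selected from $\theta'\wedge\neg v$ and $\theta'\wedge v$. After $kN$ selections we have an assignment, which satisfies $\theta$ if and only if $\theta$ is satisfiable.

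A minimal solution is $(\varepsilon_N/3)$-minimal, so this proves (i). Part (ii) follows from $(\varepsilon_N/3)^{-\gamma}=O(N^\gamma2^{2\gamma\nu/k})$. ∎

Next we consider what a duality theorem can achieve. A *certificate system with time bound $\tau$* is a deterministic verifier which reads a problem, an accuracy $\varepsilon$, a vector $x_0$ and a certificate, and which has two properties:

- it accepts only if $x_0$ is $\varepsilon$-minimal;
- for each problem and accuracy, it accepts at least one pair of a vector and a certificate within time $\tau$.

Linear programming duality provides such a system for linear programs. We do not require that every solution have a certificate, or that certificates be easy to find.

**Theorem 4.2** *Consider the problems of Theorem 4.1.*

*(i) If there is a certificate system for $\varepsilon=0$ with a polynomial time bound, then NP = coNP.*

*(ii) Under NSETH, there is no certificate system for positive $\varepsilon$ with time bound $\varepsilon^{-\gamma}\operatorname{poly}(s,\log(1/\varepsilon))$ and $0\le\gamma<(d-1)/2$.*

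*Proof.* In the preceding reduction, guess each $x_0$ together with its certificate, and reject unless the verifier accepts within its time bound. Some computation survives all $kN$ selections, and every surviving computation has made only valid selections. Accept if the final assignment fails to satisfy $\theta$. This recognizes exactly the unsatisfiable formulas, nondeterministically and within the time computed above. ∎

For general convex problems, the same exponent occurs as an unconditional lower bound on the number of scalarizations.

**Proposition 4.2** *Let $0<\varepsilon\le1/3$, and consider maps $F:[0,1]\to C(Z)$ with compact convex graph and values in $U$. Suppose a deterministic algorithm sees $F$ only through queries $(x,w)$, $w\ne0$, each of which returns a minimizer of $\langle w,\cdot\rangle$ on $F(x)$. To find an $\varepsilon$-minimal solution, it needs at least $c'\varepsilon^{-(d-1)/2}$ queries in the worst case, where $c'=c'(d,L)>0$.*

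*Proof.* The cone $L^+$ is solid. So there are $q\ge c'\varepsilon^{-(d-1)/2}$ unit vectors $w_i\in L^+$ whose caps

$$K_i=\{z\in U\mid\langle w_i,z\rangle<-1+3\varepsilon\}$$

are disjoint. Answer all queries as if $F\equiv U$. After fewer than $q$ queries, some cap $K_i$ contains no answer. Put $B=U\setminus K_i$, so that $\rho(U,B)\ge3\varepsilon$. Both $(1-x)U+xB$ and $xU+(1-x)B$ agree with all the answers. Their $\varepsilon$-minimal solutions lie in $[0,1/3]$ and in $[2/3,1]$, respectively. ∎

## 5 Exact Solutions for the Two Set Relations

We first prove the converse of Theorem 4.1(i). Here $d$ and $L$ are part of the input.

**Theorem 5.1** *A minimal solution of (LSP) can be found in polynomial time with an NP oracle. Consequently, one can be found in polynomial time if and only if P = NP.*

*Proof.* Write $\sigma_w(x)=\sigma(F(x),w)$. By (T4), the polyhedron $\{(x,z)\mid x\in S,\ z\in F(x)+L\}$ is defined by inequalities $\langle w,z\rangle\ge\langle v,x\rangle+a$, each of size at most a polynomial $\pi(s)$. In each of them $w\in L^+$. Let $W$ be the finite set of all rational vectors in $L^+$ of size at most $\pi(s)$. For $x,x'\in S$,

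$$F(x)\le^lF(x')\iff\sigma_w(x)\le\sigma_w(x')\quad\text{for all }w\in W.\tag{5.1}$$

Indeed, a point of $F(x')$ outside $F(x)+L$ violates one of the defining inequalities at $x$.

We maintain a nonempty polytope $X$, initially $S$. It is changed only by replacements $X\leftarrow\operatorname{argmin}_X\sigma_w$ with $w\in W$.

These replacements do not make the numbers grow. By (T4), each $\sigma_w$, $w\in W$, is a maximum of affine functions of polynomial size on $S$. Consider the arrangement of the hyperplanes defining $S$ and the hyperplanes on which two of these affine functions agree. Every $\sigma_w$ is affine on each closed cell inside $S$. Hence $X$ is always a union of closed cells, of possibly lower dimension. Its vertices, its defining inequalities and all the optimal values therefore have size $\operatorname{poly}(s)$. After $j$ replacements, $X$ is the projection of an explicit system with $j+1$ copies of $u$.

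Run the algorithm of (T3), and answer each query $\bar x$ as follows.

1. If $\bar x\in X$, ask the NP oracle whether some $w\in W$ has $\min_X\sigma_w<\sigma_w(\bar x)$. For a given $w$ this is checked by linear programming. If there is no such $w$, stop and output $\bar x$. Otherwise find one with the oracle, and replace $X$ by $\operatorname{argmin}_X\sigma_w$.
2. Now $\bar x\notin X$. Compute its nearest point in $X$ by (T1), and return the corresponding separating hyperplane. This point is the projection of $\bar x$ onto the affine hull of a face, so the answer has size polynomial in $s$ and the size of $\bar x$.

Every answer remains valid for every later $X$. Thus, unless we stop earlier, the algorithm of (T3) ends in polynomial time with a point of $X$. Submit this point as a last query. If step 1 removed it, the same run would be a valid run for the new $X$ with an incorrect output. So we do stop in step 1.

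Let $\bar x$ be the output, and suppose $x\in S$ and $F(x)\le^lF(\bar x)$. Then $\sigma_w(x)\le\sigma_w(\bar x)$ for all $w\in W$. Since $\bar x$ survived every replacement, so did $x$. The stopping condition and (5.1) now give $F(\bar x)\le^lF(x)$. Hence $\bar x$ is minimal. The last assertion follows with Theorem 4.1(i). ∎

Finally, call $x_0\in S$ *$u$-minimal* if $x\in S$ and $F(x)\le^uF(x_0)$ imply $F(x_0)\le^uF(x)$.

**Theorem 5.2** *For $d=2$ and any fixed $L$, finding a $u$-minimal solution of (LSP) is $\Sigma_2^p$-hard under polynomial Turing reductions. Here the number of decision variables is part of the input.*

*Proof.* Given a formula $\theta(\xi,v)$, it is $\Sigma_2^p$-complete to decide whether $\theta(\xi,\cdot)$ is unsatisfiable for some $\xi\in\{0,1\}^n$ [18]. Call such a $\xi$ *good*.

Use the construction of Proposition 4.1 with $k=1$, where $N$ is the number of variables $v$. For $x\in[0,1]^n$, give the literals $\xi_i$ and $\neg\xi_i$ the values $x_i$ and $1-x_i$. Include these values in $m_C$, and leave $m$ unchanged. This subtracts an affine function of $x$ in each clause inequality of (4.3). We obtain sets $Q(x)\supset Q_*$ described by one bounded linear system. Formula (4.2) still holds, so $Q(\xi)=Q_*$ for every good $\xi$. Put $F(x)=-TQ(x)$.

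Suppose a good $\xi$ exists, and let $x_0$ be $u$-minimal. Since $F(\xi)\le^uF(x_0)$, we have $F(x_0)\le^uF(\xi)$, and hence $Q(x_0)\subset Q_*+L_0$. By (4.2) and (4.4),

$$\min_Cm_C(x_0,r^*(t))=0\qquad\text{for every }t.$$

Round the fractional coordinates of $x_0$ arbitrarily to obtain $\xi_0\in\{0,1\}^n$. A $\xi$-literal of value zero at $x_0$ is false at $\xi_0$. By Lemma 4.1(ii), every assignment of $v$ therefore falsifies a clause of $\theta(\xi_0,\cdot)$. So one call to the solver yields a good vector whenever one exists.

It remains to test whether $\xi_0$ is good. This is an instance of SAT, which the same solver decides. Given a formula $\chi(\xi)$ with clauses $C_1,\dots,C_q$, take

$$\theta'(\xi,v)=(v_1\vee\dots\vee v_q)\wedge\bigwedge_j\bigwedge_{\ell\in C_j}(\neg v_j\vee\neg\ell).$$

The good vectors of $\theta'$ are exactly the satisfying assignments of $\chi$. The solver thus yields one if one exists, and its answer can be checked directly. ∎
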